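\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{\mathbb{BC}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OO}{\mathcal O}
\newcommand{\ii}{\mathbf i}
\newcommand{\jj}{\mathbf j}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Nm}{Nm}

\begin{document}

\title[Precision of multivalued neurons]{On the precision of the weights of complex and bicomplex multivalued neurons}
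\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the weights of a complex or bicomplex $k$-valued neuron must be specified when its $n$ inputs are $k$-th roots of unity. For each fixed $k\ge3$, the number of bits per weight needed in the worst case is
\[
\tfrac12\varphi(k)\,n\log_2(2n)-\tfrac12\, n\log_2\bigl(\Phi_k(1)^3\Phi_k(-1)\bigr)+o(n),
\]
where $\varphi$ is Euler's function and $\Phi_k$ is the cyclotomic polynomial. We also solve the problem for weights that are cyclotomic integers. It follows that the error-correction rule, started at zero with a constant rate, can need at least $n^{n-o(n)}$ corrections in whatever order the inputs are presented.
\end{abstract}

\maketitle

\section{Introduction}

The multivalued neuron was introduced in the early 1970s by N.~Aizenberg and his collaborators \cite{AIPK} as a threshold element for $k$-valued logic. Truth values are coded by the set $E_k$ of $k$-th roots of unity. The neuron forms a complex weighted sum of its inputs and reports which of $k$ equal sectors contains it. The theory is developed in the books \cite{AAV,Aiz}, and recent results on periodic variants of the activation function can be found in \cite{BP}.

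Alpay, Diki and Vajiac \cite{ADV} extended this neuron to the bicomplex numbers. In both the complex and the bicomplex case their first theorem is a stability statement \cite[Theorems 3.3 and 4.3]{ADV}, whose complex version comes from \cite{Aiz}. It says that a \emph{constant} threshold function on a bounded set has a weighting vector whose input weights can be changed by less than some $\delta>0$ without changing the function. On $E_k^n$ their proof gives $\delta=\sin(\pi/k)/n$.

We ask what becomes of $\delta$ for an \emph{arbitrary} threshold function on $E_k^n$. We show that for fixed $k\ge3$ its worst value is the reciprocal of
\begin{equation}\label{Lambda}
\Lambda_k(n)=\left(\frac{(2n)^{\varphi(k)}}{\Delta_k}\right)^{n/2},
\qquad \Delta_k=\Phi_k(1)^3\,\Phi_k(-1),
\end{equation}
up to a factor $e^{o(n)}$. The same quantity gives the size of the weights when their real and imaginary parts must be integers.

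The neuron has $2n+2$ real parameters for every $k$, so one might expect $k$ to affect only lower order terms. Instead, the arithmetic of $k$ decides the leading term. A seven-valued neuron needs asymptotically three times as many bits per weight as a six-valued one, and one and a half times as many as an eight-valued one.

\subsection{Preliminaries: Classical Threshold Gates}

For $k=2$ the question is classical. Muroga, Toda and Takasu \cite{MTT} used Cramer's rule and Hadamard's inequality to show that every Boolean threshold function of $n$ variables has integer weights of size at most $n^{n/2}2^{-n+o(n)}$. H\aa stad \cite{Has} proved that this is sharp when $n$ is a power of two. Alon and V\~u \cite{AV} obtained a lower bound $n^{n/2}2^{-O(n)}$ for all $n$. They did so by constructing $0/1$ matrices with very large inverses, which also solved a problem of Graham and Sloane \cite{GS}.

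These lower bounds pass to $E_k^n$ if each input is restricted to two values. For even $k$ one can use the vertices of a rectangle in $E_k$, which carry two Boolean variables, and obtain $n^n2^{-O(n)}$. We know of no better lower bound in the literature for any $k$. By \eqref{Lambda}, the order $n^{n+o(n)}$ is the true one only for $k=3,4,6$, the values for which $E_k$ lies in a plane lattice.

\subsection{Overview of our results}

Section~\ref{cyclo} collects the number theory that we use. In Section~\ref{complex} we first prove an explicit lower bound for $\delta$, valid for all $n$ and $k\ge3$ (Theorem~\ref{exist}). It combines the method of \cite{MTT} with Liouville's inequality.

The main work is to show that this bound is nearly attained. We start from a nearly orthogonal matrix of roots of unity whose cokernel has few generators. Using Minkowski's theorem, we border it by $o(n)$ rows and columns so that one entry of the inverse is almost as large as the \emph{norm} of the original determinant. This leads to the main result, Theorem~\ref{main}, and to a lower bound for the learning time (Corollary~\ref{learn}). Section~\ref{bicomplex} treats the bicomplex neuron.

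\section{Introduction to Cyclotomic Numbers}\label{cyclo}

Throughout, $k\ge3$ is fixed and implied constants depend only on $k$. We put
\[
\eps=e^{2\pi\ii/k},\qquad E_k=\{1,\eps,\dots,\eps^{k-1}\},\qquad d=\varphi(k)/2,
\]
and $\one$ denotes a column of ones. The standard facts recalled here can be found in \cite{Neu,Was}.

\subsection{Properties of the cyclotomic integers}

Let $\vartheta=1+\eps+\bar\eps$. The real field $F=\mathbb Q(\vartheta)$ has degree $d$, and its ring of integers is $\OO=\Z[\vartheta]$. Let $\sigma_1=\mathrm{id},\sigma_2,\dots,\sigma_d$ be the automorphisms $\eps\mapsto\eps^a$ of $\mathbb Q(\eps)$ with $1\le a<k/2$ and $\gcd(a,k)=1$. They permute $E_k$, commute with complex conjugation, and restrict to the $d$ real embeddings of $F$.

\begin{definition}
For $\alpha\in\mathbb Q(\eps)$ we set
\[
h(\alpha)=\max_{i}|\sigma_i\alpha|,\qquad \nu(\alpha)=\prod_{i=1}^d|\sigma_i\alpha|.
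\]
The number $h(\alpha)$ is called the house of $\alpha$.
\end{definition}

We need the following four facts.
\begin{enumerate}
\item[(N1)] The norm of $\alpha$ from $\mathbb Q(\eps)$ to $\mathbb Q$ is $\nu(\alpha)^2$. Hence $\nu(\alpha)\ge1$ for every nonzero $\alpha\in\Z[\eps]$ (Liouville's inequality).
\item[(N2)] The map $(\sigma_1,\dots,\sigma_d)$ embeds $\OO$ as a full lattice in $\R^d$, and $\Z[\eps]$ as a full lattice in $\C^d$. In particular, every element of $F$ is congruent modulo $\OO$ to one of house $O(1)$, and the coordinates of $\alpha\in\OO$ in the basis $1,\vartheta,\dots,\vartheta^{d-1}$ are $O(h(\alpha))$.
\item[(N3)] Let $c_0$ be the square root of the discriminant of $F$. For every $R>0$, every nonzero fractional ideal $\mathfrak b$ of $F$ contains an element $\xi\ne0$ with
\[
|\xi|\le c_0\Nm(\mathfrak b)R^{1-d},\qquad |\sigma_i\xi|\le R\quad(2\le i\le d).
\]
Here $\Nm$ is the ideal norm. This is Minkowski's theorem for a box.
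\item[(N4)] If $A$ is an $N\times N$ matrix over $\OO$ with $\det A\ne0$, then its cokernel $\OO^N/A\OO^N$ has $\nu(\det A)$ elements. If $A$ has rank at least $N-r$ modulo every nonzero prime ideal, then the cokernel is a direct sum of $r$ cyclic modules, some of which may be zero.
\end{enumerate}
The last assertion follows from the structure theorem for finite modules over a Dedekind domain. The number of summands of the form $\OO/\mathfrak p^e$ is the corank of $A$ modulo $\mathfrak p$, and summands for different primes combine by the Chinese remainder theorem.

\subsection{Real coordinates for the roots of unity}

We have $\Z[\eps]=\OO\oplus\OO\bar\eps$ and $\bar\eps-1=-\bar\eps(\eps-1)$. For $x\in E_k$ the quotient $(x-1)/(\eps-1)$ belongs to $\Z[\eps]$. Hence there are unique $u(x),v(x)\in\OO$ with
\begin{equation}\label{uv}
x=1+u(x)(\eps-1)+v(x)(\bar\eps-1).
\end{equation}
The points $1,\eps,\bar\eps,\eps^2$ have the coordinates
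\begin{equation}\label{four}
(0,0),\quad(1,0),\quad(0,1),\quad(\vartheta,1),
\end{equation}
respectively. Since $u$ and $v$ are real,
\begin{equation}\label{Omega}
(x,\bar x)=(1,1)+(u(x),v(x))\,\Omega,\qquad
\Omega=\begin{pmatrix}\eps-1&\bar\eps-1\\ \bar\eps-1&\eps-1\end{pmatrix}.
\end{equation}
Put $\omega=\det\Omega=\bar\eps^{\,2}(\eps-1)^3(\eps+1)$. Taking norms, we get
\begin{equation}\label{normomega}
\nu(\omega)^2=\Phi_k(1)^3\Phi_k(-1)=\Delta_k.
\end{equation}

\begin{remark}
Let $p$ be an odd prime and $a\ge1$. Then $\Delta_k=p^3$ for $k=p^a$, $\Delta_k=p$ for $k=2p^a$, and $\Delta_k=16$ for $k=2^{a+1}$. For all other $k\ge3$ we have $\Delta_k=1$.
\end{remark}

\section{The precision of the weights in the complex case}\label{complex}

For $0\le l<k$, let $S_l$ be the set of $z\neq0$ with $2\pi l/k\le\operatorname{Arg}z<2\pi(l+1)/k$. The activation function $P$ equals $\eps^l$ on $S_l$ and is not defined at $0$. For $W=(w_0,\dots,w_n)\in\C^{n+1}$ we write
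\[
z_W(x)=w_0+w_1x_1+\dots+w_nx_n,\qquad \|W\|=\max_j|w_j|.
\]

\begin{definition}
A function $f:E_k^n\to E_k$ is a threshold function if $f=P\circ z_W$ on $E_k^n$ for some $W$, which is then called a weighting vector of $f$.

The tolerance $\delta(f)$ is the supremum of the numbers $\delta\ge0$ for which there is a weighting vector $W$ with $\|W\|\le1$ such that every $W'$ with $\|W'-W\|<\delta$ is also a weighting vector of $f$.
\end{definition}

\subsection{Existence of a tolerance}

\begin{theorem}\label{exist}
Every threshold function $f$ on $E_k^n$ satisfies
\[
\delta(f)\ge\frac{\Delta_k^{n/2}}{(2n+2)^{d(n+1)+1}}.
\]
\end{theorem}

\begin{proof}
Put $m=2n+2$. For each $x\in E_k^n$, with $f(x)=\eps^l$, impose on $W$ the inequalities
\begin{equation}\label{poly}
\Im\bigl(\eps^{-l}z_W(x)\bigr)\ge1,\qquad \Im\bigl(\eps^{-l-1}z_W(x)\bigr)\le-1.
\end{equation}
They say that the open unit disc centered at $z_W(x)$ lies in $S_l$. Together they define a polyhedron in $\C^{n+1}=\R^m$. It is not empty, since we may rotate a weighting vector by a small positive angle and then multiply it by a large positive number. If all the left sides vanish, then $z_W=0$ on $E_k^n$ because $k\ge3$, and so $W=0$. The polyhedron therefore contains no line, and it has a vertex $W$.

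At this vertex, $m$ linearly independent inequalities are equalities. Thus
\[
YW-\overline Y\,\overline W=2\ii s,\qquad s\in\{-1,1\}^m,
\]
where $Y$ is an $m\times(n+1)$ matrix with entries in $E_k$ and $(\Re Y\ \ \Im Y)$ is invertible. Then $Z=(Y\ \ \overline Y)$ is invertible as well. Cramer's rule and Hadamard's inequality give
\[
\|W\|\le 2m^{m/2}/|\det Z|.
\]

By \eqref{Omega}, after a permutation of the columns we have $Z=\one\one^t+AT$, where $A$ has entries in $\OO$ and $T=\diag(\Omega,\dots,\Omega)$ has $n+1$ blocks. Therefore
\[
\det Z=\det A\,\det T+\one^t\adj(T)\adj(A)\one .
\]
Both $\det T=\omega^{n+1}$ and $\adj T=\omega^n\diag(\adj\Omega,\dots,\adj\Omega)$ are divisible by $\omega^n$ in $\Z[\eps]$, and hence so is $\det Z$. We use (N1) and \eqref{normomega}, and apply Hadamard's inequality to $\sigma_iZ$ for $i\ge2$:
\[
\Delta_k^{n/2}\le\nu(\det Z)\le|\det Z|\,m^{(d-1)m/2}.
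\]
It follows that $\|W\|\le2m^{dm/2}\Delta_k^{-n/2}$. By \eqref{poly}, every $W'$ with $\|W'-W\|<1/(n+1)$ is a weighting vector of $f$. Dividing by $\|W\|$ gives the result.
\end{proof}

\subsection{Construction of ill-conditioned matrices}

The rows of the following matrices will represent points of $E_k^n$. Invertibility always refers to the field $F$.

\begin{definition}
A matrix over $\OO$ is admissible if its columns are divided into groups of two kinds:
\begin{itemize}
\item a single is one column with entries in $\{0,1\}$;
\item a pair consists of two columns whose entries in each row are $(u(x),v(x))$ for some $x\in E_k$ depending on the row.
\end{itemize}
The number of groups is the cost of the matrix.
\end{definition}

\begin{theorem}\label{matrix}
For every large $n$ there is an invertible admissible matrix $M$ of cost at most $n$ such that some entry of $M^{-1}$ has modulus at least $\Lambda_k(n)e^{-O(n/\log n)}$.
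\end{theorem}

The proof takes four lemmas. It is known that the cokernel of a random integer matrix has few generators; see \cite{NW}. We need a crude statement of this kind in which only a small fraction of the entries are random.

\begin{lemma}\label{rank}
Partition $\{1,\dots,N\}$ into sets $L_1,\dots,L_q$. Let $Z$ be an $N\times N$ matrix over a field. Suppose that its entries in the blocks $L_t\times L_t$ are independent and uniform in $\{0,1\}$, and that its other entries are fixed. Then, for $\rho>0$,
\[
\Pr(\operatorname{rank}Z\le N-\rho)\le4^N2^{-\rho^2/q}.
\]
\end{lemma}

\begin{proof}
Call a pair $(I,J)$ of index sets balanced if $|I\cap L_t|=|J\cap L_t|$ for all $t$. Among the balanced pairs for which $Z_{IJ}$ is nonsingular, including the empty pair, choose one with $|I|$ maximal. Put $\rho_t=|L_t\setminus I|$. If the rank is at most $N-\rho$, then $\sum_t\rho_t\ge\rho$. Maximality gives, for every $t$,
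\[
Z_{ij}=Z_{iJ}Z_{IJ}^{-1}Z_{Ij}\qquad(i\in L_t\setminus I,\ j\in L_t\setminus J).
\]
The right sides involve no entry from $I^c\times J^c$. Fix $(I,J)$ and condition on the entries outside $I^c\times J^c$. The equations then prescribe $\sum_t\rho_t^2\ge\rho^2/q$ independent entries. Finally, there are at most $4^N$ pairs $(I,J)$.
\end{proof}

The next lemma uses the character construction of Paley \cite{Pal}, in the projective form of \cite{DGS}.

\begin{lemma}\label{core}
For every large $n$ there is an invertible admissible matrix $A$ of order $N\le2n$ with the following properties:
\begin{enumerate}
\item its cost is at most $n-n/\log^2n+O(n^{5/6})$;
\item $\nu(\det A)=\Lambda_k(n)e^{O(n/\log n)}$;
\item its cokernel is a direct sum of $r=O(n^{6/7})$ cyclic modules.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{An orthogonal matrix.} Choose $a$ such that $Q=k^a$ lies in $(n^{1/3},kn^{1/3}]$. The number of primes $p\le y$ with $p\equiv1\pmod k$ is $\operatorname{li}(y)/\varphi(k)+O(ye^{-c\sqrt{\log y}})$ for some $c>0$; see \cite[Chapter 20]{Dav}. Hence, for large $n$, there is such a prime for which $N=(p+1)Q$ satisfies
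\begin{equation}\label{N}
2n-\frac{4n}{\log^2n}\le N\le2n-\frac{2n}{\log^2n}.
\end{equation}
Let $\Gamma=(\Z/k\Z)^a$ and $\Gamma_0=\{g\in\Gamma:2g=0\}$. Split $\Gamma\setminus\Gamma_0$ into disjoint sets $\Gamma_+$ and $\Gamma_-=-\Gamma_+$. We have $|\Gamma_0|=1$ for odd $k$ and $|\Gamma_0|=2^a\le\sqrt Q$ for even $k$. Therefore
\[
N_0:=(p+1)|\Gamma_0|=O(n^{5/6}).
\]

Let $\chi$ be a character of $\mathbb F_p^\times$ of order $k$. Let $\chi_g$ be $\chi$, $\bar\chi$ or the Legendre symbol according as $g$ lies in $\Gamma_+$, $\Gamma_-$ or $\Gamma_0$, and put $\chi_g(0)=0$. Set $\pi_s=(1,s)$ for $s\in\mathbb F_p$ and $\pi_\infty=(0,1)$, and write $[s,t]=\det(\pi_s,\pi_t)$. We define a matrix indexed by $(\mathbb F_p\cup\{\infty\})\times\Gamma$ by
\[
U_{(s,e),(t,g)}=\chi_g([s,t])\,\eps^{e\cdot g}.
\]
Summing over $e$ shows that columns with different $g$ are orthogonal. For $t\ne t'$, the ratio $[s,t]/[s,t']$ runs once through $\mathbb F_p^\times$ as $s$ runs over the values other than $t,t'$. So distinct columns with the same $g$ are also orthogonal, and
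\begin{equation}\label{orth}
U^*U=pQ\,I.
\end{equation}
The entries of $U$ with $s=t$ vanish. The others lie in $E_k$ if $g\notin\Gamma_0$, and in $\{-1,1\}$ if $g\in\Gamma_0$. The columns $(t,g)$ and $(t,-g)$ are complex conjugate, and the nonzero entries of the column $(\infty,0)$ equal $1$.

\smallskip
\emph{The matrix $A$.} It has the same index set as $U$. For $s\ne t$, write $x=U_{(s,e),(t,g)}$ and put
\begin{align*}
A_{(s,e),(t,g)}&=u(x),\quad A_{(s,e),(t,-g)}=v(x)&&\text{if }g\in\Gamma_+,\\
A_{(s,e),(t,g)}&=(1-x)/2&&\text{if }g\in\Gamma_0.
\end{align*}
The entries $A_{(s,e),(s,g)}$ with $e,g$ both in $\Gamma_+$, or both in $\Gamma_-$, are chosen independently and uniformly from $\{0,1\}$. The remaining entries with $s=t$ are $0$. The column $(\infty,0)$ is now zero, and we replace it by $\one$.

The columns with $g\in\Gamma_0$ are singles. For $g\in\Gamma_+$, the columns $(t,g)$ and $(t,-g)$ form a pair, since in the rows with $s=t$ their entries are among the first three values in \eqref{four}. Thus $A$ is admissible of cost $(N+N_0)/2$, which gives (1).

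\smallskip
\emph{The determinant.} Form a matrix $V$ from $A$ as follows. Keep the column $(\infty,0)$, replace each other single $b$ by $\one-2b$, and replace each pair $(b,b')$ by $(\one,\one)+(b,b')\Omega$. Since $\one$ is a column of both matrices,
\begin{equation}\label{VA}
\det V=(-2)^{N_0-1}\omega^{(N-N_0)/2}\det A.
\end{equation}
By \eqref{Omega}, $V-U$ is block diagonal, with blocks of order $Q$ whose entries are roots of unity. Hence $\sigma_i(V-U)$ has operator norm at most $Q$. Also, $\sigma_iU$ satisfies \eqref{orth}. All singular values of $\sigma_iV$ therefore differ from $\sqrt{pQ}$ by at most $Q$, so they equal $\sqrt N(1+O(n^{-1/6}))$. With \eqref{N} this yields
\[
\log|\sigma_i\det V|=n\log(2n)+O(n/\log n)\qquad(1\le i\le d).
\]
Now \eqref{VA} and \eqref{normomega} show that, for every outcome of the random choices, $A$ is invertible and satisfies (2).

\smallskip
\emph{The cokernel.} By (2), a prime ideal that divides $\det A$ for some outcome has norm at most $e^{O(n\log n)}$. At most $d$ prime ideals lie over each rational prime, so there are at most $e^{O(n\log n)}$ such ideals. Modulo each of them, apply Lemma~\ref{rank} to the submatrix of $A$ with $e,g\notin\Gamma_0$, taking $q=2(p+1)=O(n^{2/3})$ and $\rho=n^{6/7}$. The resulting probability is at most $\exp(-c'n^{22/21})$ for some $c'>0$. By the union bound, for some outcome $A$ has rank at least $N-N_0-n^{6/7}$ modulo every prime ideal. Property (3) follows from (N4).
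\end{proof}

The next step turns the norm of a determinant, which is a product over $d$ embeddings, into the size of an inverse in a single embedding. This is where Euler's function enters the lower bound.

\begin{lemma}\label{border}
Let $A$ be an invertible admissible matrix of order $N$ whose cokernel is a direct sum of $r\ge1$ cyclic modules. There is an invertible matrix
\[
M_1=\begin{pmatrix}A&B\\C&D\end{pmatrix}
\]
of order $N+r$ over $\OO$, with entries of house $O(N^2)$, such that some entry of $M_1^{-1}$ has modulus at least $c_0^{-r}\nu(\det A)$.
\end{lemma}

\begin{proof}
The entries of $A$ have house $O(1)$, since they come from a fixed finite set. Write
\[
\OO^N/A\OO^N\cong\OO/\mathfrak a_1\oplus\dots\oplus\OO/\mathfrak a_r,
\]
and let $b_j\in\OO^N$ represent a generator of the $j$-th summand. By (N2) we may change $b_j$ by an element of $A\OO^N$ so that $A^{-1}b_j$ has entries of house $O(1)$. Then $B=(b_1,\dots,b_r)$ has entries of house $O(N)$.

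Apply (N3) with $\mathfrak b=\mathfrak a_j^{-1}$ and $R=1$. We get $\xi_j\ne0$ with
\[
\xi_j\mathfrak a_j\subset\OO,\qquad |\xi_j|\le c_0/\Nm(\mathfrak a_j),\qquad h(\xi_j)=O(1).
\]
By (N4), $|\xi_1\cdots\xi_r|\le c_0^r/\nu(\det A)$. Put $\Xi=\diag(\xi_1,\dots,\xi_r)$.

Since $\xi_j\mathfrak a_j\subset\OO$, there is an $\OO$-linear map from the cokernel to $F/\OO$ which sends $b_j$ to $-\xi_j$ and the other generators to $0$. Its composition with the projection from $\OO^N$ has the form $y\mapsto\theta_jy$ for a row vector $\theta_j$ over $F$. The entries of $\theta_j$ matter only modulo $\OO$, so we may take them of house $O(1)$. Let $\Theta$ be the matrix with rows $\theta_1,\dots,\theta_r$. By construction, $\Theta A$ and $\Theta B+\Xi$ have entries in $\OO$.

Let $J$ be the $r\times r$ matrix with ones just above the diagonal and zeros elsewhere. Set
\[
C=\Theta A,\qquad D=\Theta B+\Xi-J.
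\]
These matrices have entries in $\OO$ of house $O(N^2)$. The Schur complement $D-CA^{-1}B=\Xi-J$ is invertible. So $M_1$ is invertible, and $(\Xi-J)^{-1}$ is the lower right block of $M_1^{-1}$. The $(1,r)$ entry of this block is $1/(\xi_1\cdots\xi_r)$.
\end{proof}

It remains to make the border admissible. We use the familiar device of binary expansions and auxiliary unknowns.

\begin{lemma}\label{encode}
Let $A$ and $M_1$ be as in Lemma~\ref{border}, with $N\ge2$. There is an invertible admissible matrix $M$, whose cost exceeds that of $A$ by $O(r\log N)$, such that $M_1^{-1}$ is a submatrix of $M^{-1}$.
\end{lemma}

\begin{proof}
Regard columns as unknowns and rows as linear forms. The first $N$ unknowns of $M_1$ are grouped as in $A$. The last $r$, denoted $y_1,\dots,y_r$, will be singles. We add auxiliary unknowns, each with one defining equation, by two operations.
\begin{enumerate}
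\item[(a)] Given a set $S$ of existing unknowns which does not contain both members of any pair, add a single $\gamma$ and the equation $\gamma+\sum_{y\in S}y=0$.
\item[(b)] Given an existing unknown $y$, add a pair $(\alpha,\beta)$, a single $\gamma$, and the equations
\[
\alpha+y=0,\qquad\beta=0,\qquad\gamma+\vartheta\alpha+\beta=0.
\]
They force $\gamma=\vartheta y$.
\end{enumerate}
By \eqref{four}, these rows are compatible with admissibility. With (a) we can negate or copy an unknown at cost $O(1)$. We can also form the sum of any set of unknowns at cost $O(1)$, after splitting the set into two parts that contain no complete pair. Adding an unknown to a copy doubles it.

By (N2), every entry of $M_1$ is a sum of some of the terms in the list
\[
\pm\,2^b\vartheta^e\qquad(0\le e<d,\ \ 0\le b\le b_0),
\]
each used at most once, where $b_0=O(\log N)$.

Consider one of the last $r$ rows. Expand its coefficients in this way and collect the unknowns that belong to each term of the list. This gives $O(\log N)$ sums of unknowns. Horner's scheme then produces, at cost $O(\log N)$, a single unknown equal to the whole linear form. We replace the row by that unknown.

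For the first $N$ rows, create singles equal to all the quantities $\pm2^b\vartheta^ey_j$, at a total cost of $O(r\log N)$. In row $i$, keep the part coming from $A$ and replace $\sum_jB_{ij}y_j$ by the corresponding sum of distinct new singles.

The modified rows and the defining equations form a square admissible matrix $M$ of the stated cost. The block of $M$ given by the defining equations and the auxiliary unknowns is triangular with unit diagonal. Eliminating these unknowns gives back $M_1$, which is thus the Schur complement of that block. Hence $M$ is invertible and $M_1^{-1}$ is a block of $M^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{matrix}]
Apply Lemmas~\ref{border} and~\ref{encode} to the matrix of Lemma~\ref{core}. The cost of $M$ is at most $n-n/\log^2n+O(n^{6/7}\log n)$, which is less than $n$ for large $n$. Some entry of $M^{-1}$ has modulus at least $c_0^{-r}\nu(\det A)$, and $c_0^r=e^{O(n^{6/7})}$.
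\end{proof}

\subsection{Complex Precision Theorem}

To pass from a matrix to a function, we follow Alon and V\~u \cite{AV} in choosing the values of the function from the signs in a row of the inverse.

\begin{theorem}\label{hard}
For every large $n$ there are a threshold function $f_n:E_k^n\to\{1,\bar\eps\}$ and a number $\eta_n\le\Lambda_k(n)^{-1}e^{O(n/\log n)}$ such that every weighting vector $W$ of $f_n$ satisfies
\begin{equation}\label{thin}
0<-\Im(w_0+w_1+\dots+w_n)\le\eta_n\|W\|.
\end{equation}
\end{theorem}

\begin{proof}
Let $M$ be the matrix of Theorem~\ref{matrix}, let $K$ be its order, and let $\mu=|(M^{-1})_{ab}|$ be the largest modulus of an entry of its inverse. Assign a different input variable to each group of columns.

Row $i$ of $M$ determines a point $x^{(i)}\in E_k^n$. The variable of a pair takes the value with the given coordinates $(u,v)$. The variable of a single is $1$ or $\eps$ according as the entry is $0$ or $1$. Unused variables equal $1$. Put also $x^{(0)}=(1,\dots,1)$, and let
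\[
\ell_i(W)=\Im z_W(x^{(i)})\qquad(0\le i\le K).
\]
Define $\tau(W)\in\R^K$ as follows. For a column in the group of the variable $x_j$, the component of $\tau$ is $\Im(w_j(\bar\eps-1))$ if the column is the second of a pair, and $\Im(w_j(\eps-1))$ otherwise. Each component has modulus at most $2\|W\|$, and \eqref{uv} gives
\begin{equation}\label{ell}
\ell_i-\ell_0=(M\tau)_i\qquad(1\le i\le K).
\end{equation}
The numbers $\eps-1$ and $\bar\eps-1$ are linearly independent over $\R$, and $w_0$ is free. Hence $W\mapsto(\ell_0,\tau)$ maps onto $\R^{K+1}$. By \eqref{ell}, so does $W\mapsto(\ell_0,\dots,\ell_K)$.

Solving \eqref{ell} for $\tau_a$ and choosing the sign suitably, we obtain an identity
\begin{equation}\label{cert}
\pm\tau_a=\sum_{i=0}^K\gamma_i\ell_i,\qquad \gamma_i\in\R,\quad\gamma_b=-\mu.
\end{equation}
Choose $W^0$ with $\ell_i(W^0)=1$ when $\gamma_i\ge0$ and $\ell_i(W^0)=-1$ when $\gamma_i<0$. Adding a large positive number to its constant weight does not change the $\ell_i$, and puts all values of $z_{W^0}$ on $E_k^n$ in $S_0\cup S_{k-1}$. Then $g=P\circ z_{W^0}$ is a threshold function with values in $\{1,\bar\eps\}$, and $g(x^{(i)})=1$ exactly when $\gamma_i\ge0$.

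Let $W$ be any weighting vector of $g$. We have $\Im z\ge0$ on $S_0$ and $\Im z<0$ on $S_{k-1}$. So all terms on the right of \eqref{cert} are nonnegative at $W$, and $\ell_b(W)<0$. It follows that
\[
0<-\mu\,\Im z_W(x^{(b)})\le|\tau_a(W)|\le2\|W\|.
\]
Finally, put $f_n(x)=g(x^{(b)}_1x_1,\dots,x^{(b)}_nx_n)$. Its weighting vectors are the vectors $(w_0,x^{(b)}_1w_1,\dots,x^{(b)}_nw_n)$, where $W$ is a weighting vector of $g$. Thus \eqref{thin} holds with $\eta_n=2/\mu$.
\end{proof}

Two kinds of integer weights are natural. Gaussian integers correspond to fixed-point arithmetic, and cyclotomic integers are what the learning rule produces.

\begin{definition}
For a threshold function $f$, let $G(f)$ be the least value of $\|W\|$ over its weighting vectors in $\Z[\ii]^{n+1}$. Let $H(f)$ be the least value of $\max_jh(w_j)$ over its weighting vectors in $\Z[\eps]^{n+1}$.
\end{definition}

\begin{theorem}\label{main}
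Fix $k\ge3$, and let $f$ range over the threshold functions on $E_k^n$. As $n\to\infty$, each of the three quantities
\[
\max_f\frac1{\delta(f)},\qquad\max_fG(f),\qquad\max_fH(f)^{\varphi(k)/2}
\]
equals
\[
\left(\frac{(2n)^{\varphi(k)}}{\Phi_k(1)^3\,\Phi_k(-1)}\right)^{n/2}e^{O(n/\log n)}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Theorem~\ref{exist} gives $1/\delta(f)=O(n^{d+1}\Lambda_k(n))$. Also $\delta(f)\le1$, because $0$ is not a weighting vector. Put $\delta=\delta(f)/2$, and take $W$ with $\|W\|\le1$ such that all vectors at distance less than $\delta$ from $W$ are weighting vectors of $f$.

Rounding the entries of $W/\delta$ to the nearest Gaussian integers moves each of them by less than $1$. So $G(f)\le1+1/\delta$.

Next let $R\ge1$, and take $\xi$ from (N3) with $\mathfrak b=\OO$. By (N2) there is $\alpha_j\in\Z[\eps]$ whose image in $\C^d$ is within $O(1)$ of $(Rw_j/\xi,0,\dots,0)$. The numbers $w_j'=\xi\alpha_j$ satisfy
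\[
|w_j'/R-w_j|=O(R^{-d}),\qquad h(w_j')=O(R).
\]
If $R$ is a sufficiently large constant multiple of $\delta^{-1/d}$, they form a weighting vector of $f$. Hence $H(f)^d=O(1/\delta(f))$.

\smallskip
\emph{Lower bounds.} Consider the function $f_n$ of Theorem~\ref{hard}. If $W$ is a weighting vector with $\|W\|\le1$, then adding $\ii\eta_n$ to $w_0$ violates the first inequality in \eqref{thin}. Thus $\delta(f_n)\le\eta_n$.

If the weights are Gaussian integers, the middle term of \eqref{thin} is a positive integer. Thus $G(f_n)\ge1/\eta_n$.

If the weights lie in $\Z[\eps]$ and have house at most $H$, put $s=w_0+\dots+w_n$. By \eqref{thin}, $s-\bar s$ is a nonzero element of $\Z[\eps]$ of modulus at most $2\eta_nH$. Its house is at most $(2n+2)H$. By (N1),
\[
1\le\nu(s-\bar s)\le2\eta_nH\bigl((2n+2)H\bigr)^{d-1}.
\]
Therefore $H(f_n)^d\ge(2n+2)^{-d}/\eta_n$.
\end{proof}

\begin{remark}
Some values of $\Lambda_k(n)^{1/n}$ are listed below.
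\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|ccccccc}
k&3&4&5&6&7&8&12\\ \hline
\Lambda_k(n)^{1/n}&\dfrac{2n}{3\sqrt3}&\dfrac n2&\dfrac{4n^2}{5\sqrt5}&\dfrac{2n}{\sqrt3}&\dfrac{8n^3}{7\sqrt7}&n^2&4n^2
\end{array}
\]
The set $E_4^n$ is a Boolean cube of dimension $2n$, and the value $(n/2)^n$ agrees with the bounds of \cite{MTT,Has} for $2n$ variables.
\end{remark}

The error-correction rule of \cite{AAV,ADV}, with a constant rate $\kappa>0$, is
\begin{equation}\label{rule}
W_{t+1}=W_t+\kappa\,(f(x_t)-y_t)\,\overline{X_t}.
\end{equation}
Here $x_t\in E_k^n$ is the input presented, $X_t=(1,x_t)$, and $y_t\in E_k$ is the current output, chosen arbitrarily if the weighted sum vanishes.

\begin{corollary}\label{learn}
Let $f=f_n$ and $W_0=0$. Whatever the order of the inputs, the rule \eqref{rule} cannot reach a weighting vector of $f$ in fewer than
\[
\left(2n\,\Delta_k^{-1/\varphi(k)}\right)^ne^{-O(n/\log n)}
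\]
corrections.
\end{corollary}

\begin{proof}
After $T$ corrections, the weights divided by $\kappa$ lie in $\Z[\eps]$ and have house at most $2T$. If they form a weighting vector, then $2T\ge H(f_n)$. The proof of Theorem~\ref{main} gives the required lower bound for $H(f_n)$.
\end{proof}

\section{The precision of the weights in the bicomplex case}\label{bicomplex}

\subsection{Bicomplex threshold functions}

The algebra $\BC$ consists of the numbers $Z=z_1+\jj z_2$ with $z_1,z_2\in\C$, where $\jj^2=-1$ and $\jj$ commutes with $\ii$. With the idempotents $\e_1=(1+\ii\jj)/2$ and $\e_2=(1-\ii\jj)/2$ we have
\begin{equation}\label{idem}
Z=\lambda_1\e_1+\lambda_2\e_2,\qquad\lambda_1=z_1-\ii z_2,\quad\lambda_2=z_1+\ii z_2.
\end{equation}
Sums and products are computed separately in $\lambda_1$ and $\lambda_2$. The Euclidean norm of $Z$ is $((|\lambda_1|^2+|\lambda_2|^2)/2)^{1/2}$, and $Z^*=\bar\lambda_1\e_1+\bar\lambda_2\e_2$. The hyperbolic-valued modulus of \cite{ALSS} is $\|Z\|_{\mathbb D_+}=|\lambda_1|\e_1+|\lambda_2|\e_2$. We use $\preceq$ and $\prec$ for weak and strict inequality in both components.

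The activation function of \cite{ADV} is $\mathcal P(Z)=P(\lambda_1)\e_1+P(\lambda_2)\e_2$. Its range $\mathbb E_k=E_k\e_1+E_k\e_2$ is the set of all bicomplex $k$-th roots of unity.

\begin{definition}
A $\BC$-threshold function on $\mathbb E_k^n$ is a function of the form $\mathsf f(\mathsf x)=\mathcal P(\mathsf w_0+\sum_j\mathsf w_j\mathsf x_j)$, with weighting vector $\mathsf W\in\BC^{n+1}$.

Its tolerance $\delta(\mathsf f)$ is the supremum of the real $\delta\ge0$ for which some weighting vector with all $\|\mathsf w_j\|_{\mathbb D_+}\preceq1$ remains a weighting vector under every change with all $\|\mathsf w_j'-\mathsf w_j\|_{\mathbb D_+}\prec\delta$.

We write $G(\mathsf f)$ for the least possible value of the largest Euclidean norm of a weight, over the weighting vectors in $\Z[\ii,\jj]^{n+1}$.
\end{definition}

\subsection{Bicomplex Precision Theorem}

\begin{theorem}
Fix $k\ge3$, and let $\mathsf f$ range over the $\BC$-threshold functions on $\mathbb E_k^n$. Every $\delta(\mathsf f)$ satisfies the bound of Theorem~\ref{exist}. Both $\max_{\mathsf f}1/\delta(\mathsf f)$ and $\max_{\mathsf f}G(\mathsf f)$ equal $\Lambda_k(n)e^{O(n/\log n)}$.

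Moreover, for a suitable $\mathsf f$, the lower bound of Corollary~\ref{learn} holds for the bicomplex rule
\[
\mathsf W_0=0,\qquad\mathsf W_{t+1}=\mathsf W_t+\kappa\,(\mathsf f(\mathsf x_t)-\mathsf y_t)\,\mathsf X_t^*,
\]
where $\mathsf X_t=(1,\mathsf x_t)$ and $\mathsf y_t\in\mathbb E_k$ is the current output.
\end{theorem}

\begin{proof}
The $\BC$-threshold functions are exactly the functions
\[
\mathsf f(x\e_1+x'\e_2)=f(x)\e_1+f'(x')\e_2,
\]
where $f$ and $f'$ are threshold functions on $E_k^n$. The vector $W\e_1+W'\e_2$ is a weighting vector of $\mathsf f$ if and only if $W$ and $W'$ are weighting vectors of $f$ and $f'$. Hence $\delta(\mathsf f)=\min(\delta(f),\delta(f'))$.

By \eqref{idem}, the two components of an element of $\Z[\ii,\jj]$ are Gaussian integers. Conversely, $2\lambda_1\e_1+2\lambda_2\e_2$ belongs to $\Z[\ii,\jj]$ for all Gaussian integers $\lambda_1,\lambda_2$. Therefore
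\[
2^{-1/2}\max(G(f),G(f'))\le G(\mathsf f)\le2\max(G(f),G(f')).
\]
The first assertions now follow from Theorems~\ref{exist} and~\ref{main}. For the last one, take $f=f'=f_n$ and observe that the bicomplex rule acts on each component as \eqref{rule}.
\end{proof}

\section{Conclusions and Future Work}

To leading order, a $k$-valued neuron with $n$ inputs needs as many bits per weight as a Boolean threshold gate with $\varphi(k)n$ inputs, although it has only $2n+2$ real parameters. The next term is fixed by the primes that divide $1-\eps$ and $1+\eps$. The worst case already occurs for a function with two values.

Our construction keeps $k$ fixed. When $n$ is fixed and $k$ grows, Theorem~\ref{exist} still applies, but we do not expect it to be sharp. That regime is related to Myerson's problem on the smallest nonzero sum of a given number of roots of unity \cite{Mye}, and it would be interesting to know how fast $k$ may grow before \eqref{Lambda} ceases to give the leading term. A second question is the precision needed when the inputs and the output are roots of unity of different orders.

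\end{document}
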